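# Preserving Revenue in a Shrinking Market with an Unknown Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller of heterogeneous items in a shrinking market. Each member of a population of bidders participates with probability $p$, and the seller knows nothing about the population beyond the bids she receives. We determine how much of the full population's competitive revenue, meaning its revenue at minimum Walrasian prices, a truthful auction can preserve. For gross-substitutes bidders who each want at most $d$ items, the optimal fraction is $\Theta(p^2/\log(2d/p))$. It does not depend on the number of bidders, the number of items, or the range of values. In particular, in matching markets a prior-free auction preserves a $\Theta(p^2/\log(2/p))$ fraction of the VCG revenue of a population that it never sees, whereas VCG itself can preserve an exponentially small fraction. Our main technique is a uniform convergence bound for learning item prices whose error term measures the competition among the participants. When that term is small the prices can be learned, and when it is large it can be collected as revenue. The guarantee extends to unequal and dependent participation. Not knowing $p$ or $d$ costs only a squared doubly logarithmic factor.

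## 1 Introduction

A seller whose customers are leaving loses twice. She has fewer buyers, and those who remain face less competition. Balcan, Prasad, and Sandholm [4] formalized this problem for multi-item auctions by letting each bidder in a population $S$ participate independently with probability $p$. In their basic example every price is sustained by two bidders, so the Vickrey-Clarke-Groves (VCG) auction preserves a $p^2$ fraction of its revenue. Their general guarantee is much smaller and decays with the number of winners. They asked where the true answer lies, and whether a robust auction can be designed without knowing $p$ or the distribution of participants.

In their model the seller knows every valuation in $S$, including those of the bidders who leave. In this paper she knows none of them. She must run a truthful auction among whoever shows up, and she is compared with the revenue that competition would have produced had everyone come. The difficulty is that an equilibrium price can depend on a long chain of bidders, and shrinkage breaks almost every long chain. We show that a $p^2$ fraction can nevertheless be preserved, up to one logarithmic factor, and that this factor is necessary.

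### 1.1 Summary of the contributions

Let $R(S)$ be the sum of the minimum Walrasian prices for $S$. It is at least the VCG revenue on $S$, and the two are equal for unit-demand bidders. Let $\Gamma(p,d)$ be the best fraction of $R(S)$ that a single truthful mechanism can guarantee in expectation over all gross-substitutes populations whose bidders want at most $d$ items. Formal definitions are in Section 2.

**Theorem 1.1.** *For all $p\in(0,1]$ and $d\ge1$,*
$$\Gamma(p,d)=\Theta\left(\frac{p^2}{\log(2d/p)}\right),$$
*with absolute constants. The guarantee is attained by a universally truthful mechanism. The impossibility holds for all mechanisms that are truthful in expectation.*

In Section 3 we show that VCG, fixed supply restrictions, and uniform prices all lose unbounded factors, already for unit-demand bidders and constant $p$.

In Section 4 we prove the guarantee, which is our main technical contribution. For every price level, the mechanism searches over *all* sets of items for one on which two samples of bidders certify that price. This search can overfit. We bound the overfitting by the extent to which two random halves of the participants compete for the same items, and we collect that quantity with separate auctions. The guarantee survives if an adversary adds participants. This lets us handle unknown $p$ and a broad class of unknown participation distributions.

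In Section 5 we prove the matching impossibility. In particular, $p^2$ itself is unattainable even in matching markets.

The benchmark in [4] is the welfare of $S$, so our guarantee and theirs are not directly comparable. With an unknown population no positive fraction of welfare can be guaranteed, even for one bidder and $p=1$. In their basic example the two benchmarks agree up to an arbitrarily small error. Our mechanism is explicit, but it is not known to run in polynomial time, and we have not optimized constants.

### 1.2 Related work

**Shrinking markets** The participation model and the $p^2$ example are from [4]. Dobzinski and Uziely [8] study the loss from one departing bidder in a single-item auction with a known correlated prior. Banerjee, Jiang, and Munagala [5] study posted prices for one item under random participation, with known independent priors.

**Auctions without priors** Random sampling auctions and equal-revenue lower bounds are due to Goldberg et al. [12]. Envy-free and core revenue have served as benchmarks in single-parameter settings [7, 11]. For unrestricted combinatorial auctions, Micali and Valiant [21] obtain a logarithmic fraction of the welfare attainable without the strongest bidder, a loss that grows with the market. Constant approximations for matching markets, using sampled reserves or limited supply, are known when values are independent and regular [6, 22]. We use both devices, but assume no distribution on values.

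**Learning prices** Balcan et al. [2] and Balcan, Prasad, and Sandholm [3] learn an auction from some bidders and run it on others. Their error terms depend on the complexity of the auction class and the magnitude of the values. Hsu et al. [15] show that Walrasian prices generalize when supply is large. We need no large-market condition, and every item may be unique. Our proof uses the change of measure of PAC-Bayesian analysis [20], Maurey's tensorization argument [19], and the sampling lemma of Gärtner and Welzl [10].

## 2 Problem formulation

**Valuations** The items are $E=\{1,\dots,m\}$. We write $Z+e=Z\cup\{e\}$, $Z-e=Z\setminus\{e\}$, and $r(Z)=\sum_{e\in Z}r_e$. For a set function $v$, let
$$v(e\mid Z)=v(Z+e)-v(Z-e).$$
This does not depend on whether $e\in Z$.

Valuations are monotone with $v(\emptyset)=0$. A bundle is *demanded* at prices $r$ if it maximizes $v(Z)-r(Z)$. We assume *gross substitutes*: if $Z$ is demanded at $r$ and $r'\ge r$, then some bundle demanded at $r'$ contains every item of $Z$ whose price did not change.

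A bidder *wants at most $d$ items* if every bundle has an equally valuable subset of size at most $d$. Then at most $d$ items $e\in Z$ have $v(e\mid Z)>0$. Unit demand is the case $d=1$, and $d=m$ is no restriction. For a set $Q$ of bidders, $W_Q(Z)$ is the maximum welfare from allocating $Z$ to $Q$.

We use four standard facts about gross-substitutes valuations $v$.

- **(G1)** $v$ is submodular [13], and each $W_Q$ is again gross substitutes [17].
- **(G2)** The function $r\mapsto\max_Z(v(Z)-r(Z))$ is submodular on $\mathbb R^E_{\ge0}$ [1].
- **(G3)** If $e\in Z\setminus K$, there is $F\subseteq K\setminus Z$ with $|F|\le1$ and $v(Z)+v(K)\le v((Z-e)\cup F)+v((K+e)\setminus F)$ [9].
- **(G4)** If $Z$ and $Z'$ are the unique demanded bundles at $r$ and at $r'\ge r$, then $|Z'|\le|Z|$ [14].

**Competitive revenue** A Walrasian equilibrium consists of nonnegative prices and disjoint demanded bundles $(X_i)_{i\in S}$ such that unallocated items have price zero. Equilibria exist, and there is a coordinatewise minimum equilibrium price vector $\rho$ [13, 16]. Our benchmark is $R(S)=\rho(E)$.

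If $u_i$ are the equilibrium utilities, then $W_{S-i}(E)\le\sum_{j\ne i}u_j+\rho(E)=W_S(E)-u_i$. So the VCG payment of $i$ is at most $\rho(X_i)$, and $R(S)$ is at least the VCG revenue. Equality holds for unit demand [18].

Every item $e$ with $\rho_e>0$ has an *owner* $\mathrm{own}(e)$ who receives it. It also has a *rival* $\mathrm{riv}(e)\ne\mathrm{own}(e)$ who demands some bundle containing it, since otherwise $\rho_e$ could be lowered slightly [15, Lemma 3.4].

**Lemma 2.1.** *Suppose $\rho_e>0$, $e\notin K$, $h\ge0$, and $\rho_f\le h$ for all $f\in K$. Then $v_{\mathrm{riv}(e)}(e\mid K)\ge\rho_e-h$.*

*Proof.* Let $v$ be the rival's valuation and let $Z\ni e$ be demanded at $\rho$. With $F$ from (G3),
$$v(e\mid K)\ge v((K+e)\setminus F)-v(K)\ge v(Z)-v((Z-e)\cup F)\ge\rho_e-\rho(F)\ge\rho_e-h.\qquad\square$$

**Market uncertainty** A *$p$-sample* of a set contains each element independently with probability $p$. The participants are a $p$-sample $S_0$ of $S$. A mechanism receives only the item set and the list of their bids. It must be individually rational, charge nonnegative payments, and make truthful bidding optimal in expectation over its own coins, for every list of other bids. It is *universally truthful* if truthful bidding is optimal for every outcome of the coins.

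We define $\Gamma(p,d)$ as the supremum, over mechanisms $\mathcal A$, of $\inf_S\mathbb E[\mathsf{Rev}_{\mathcal A}(S_0)]/R(S)$. The infimum ranges over markets of all sizes with $R(S)>0$ whose bidders want at most $d$ items.

**VCG with reserves** Given supply $J\subseteq E$ and reserves $r\ge0$, let $D_Q(J,r)$ maximize $W_Q(Z)-r(Z)$ over $Z\subseteq J$. Break ties by minimizing $\sum_{e\in Z}2^e$. Equivalently, $D_Q(J,r)$ is the unique demand at prices $r_e+\varepsilon2^e$ for small $\varepsilon>0$, with prohibitive prices outside $J$.

To *offer $J$ to $Q$ at reserves $r$* is to run VCG with the seller as an extra additive bidder with values $r$. This is truthful and individually rational. It sells $D_Q(J,r)$, and each bidder pays at least the reserves of her items.

**Lemma 2.2.**

1. *$W_Q(e\mid J)$ is nonincreasing in $J$ and nondecreasing in $Q$.*
2. *If $e\in J$ and $W_Q(e\mid J)>r_e$, then $e\in D_Q(J,r)$.*
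3. *If $r'\ge r$, $r'_e=r_e$, and $e\in D_Q(J,r)$, then $e\in D_Q(J,r')$.*
4. *$D_{Q+i}(J,r)$ contains $D_Q(J,r)$ and has at most $d$ more items.*

*Proof.* Monotonicity in $J$ and part 2 follow from (G1). Part 3 is the substitutes property of $W_Q$. For monotonicity in $Q$, let $J'$ be the share of $Q$ in an optimal allocation of $J-e$ to $Q+i$. Then $W_{Q+i}(e\mid J)\ge W_Q(e\mid J')\ge W_Q(e\mid J)$.

For part 4, let $Z=D_{Q+i}(J,r)$. Choose $Z_i\subseteq Z$ with $|Z_i|\le d$ and $W_{Q+i}(Z)=v_i(Z_i)+W_Q(Z\setminus Z_i)$. Optimality of $Z$ gives $Z\setminus Z_i=D_Q(J\setminus Z_i,r)$. Removing $Z_i$ amounts to raising its prices. So substitutes gives $D_Q(J,r)\subseteq Z$, and (G4) gives $|Z\setminus Z_i|\le|D_Q(J,r)|$. $\square$

## 3 Standard auctions can lose almost everything

A seller who knows $S$ can offer $E$ at reserves $(1-\varepsilon)\rho$. At $\rho$ the participants jointly demand $\bigcup_{i\in S_0}X_i$, and a proportional discount cannot lower the $\rho$-cost of their demand. She therefore earns at least $(1-\varepsilon)pR(S)$. The difficulty comes from not knowing $S$.

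Consider a *star* with $m$ items. Each item has a *local* bidder who wants only that item, at value 1. One *flexible* bidder wants any one item, also at value 1. The VCG revenue is $m$. If any one bidder leaves, everyone else can be served and all payments drop to zero. So VCG preserves a $p^{m+1}$ fraction. Running VCG on a fixed set of $k$ items earns $kp^{k+1}\le1/(1-p)$.

A uniform price repairs one star. Now take disjoint stars indexed by $k=1,\dots,t$, where star $k$ has $2^k$ items and values $2^{-k}$. Then $R(S)=t$, while every uniform price earns at most 2. The seller has to learn which items deserve which price, and in general the bidders' interests overlap arbitrarily.

## 4 Main guarantee for an unknown population

We allow the set $T$ of participants to be any random superset of $S_0$ within a finite pool of gross-substitutes bidders who want at most $d$ items. It may depend on $S_0$, but not on the mechanism's coins. Write $R=R(S)$.

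Fix an integer $L\ge\log_2(100d/p)$ and set
$$\eta=2^{-L},\qquad\theta=\eta^2,\qquad q=\eta^8/8.$$
A *level* is a number $h=2^k$ with $k\in\mathbb Z$. Sums over $h$ range over levels, so $x\le\sum_{h<x}h\le2x$ for all $x\ge0$.

---

**Mechanism $\mathcal A_L$**

(1) Put each participant independently in $A$, $B$, or $C$ with probabilities $1/2$, $1/6$, and $1/3$. Let $\bar A=B\cup C$.

(2) Draw independent uniform $\xi_e\in[0,1]$ for $e\in E$. Let $J_s=\{e:\xi_e\le s\}$ and $J=J_{1/8}$.

(3) Run one of the following four auctions, chosen uniformly.

- (a) $\mathsf{Quote}(s,s,1/2)$, where $s\in[q,1]$ has density $1/(s\ln(1/q))$.
- (b) $\mathsf{Quote}(q,1/8,2^{-k})$, where $k$ is uniform in $\{1,\dots,8L+4\}$.
- (c) $\mathsf{Quote}(1/8,q,1/q)$.
- (d) $\mathsf{Learn}$.

---

The auction $\mathsf{Quote}(s,t,\gamma)$ offers $J_t$ to $\bar A$ at reserves $r_e=\gamma W_A(e\mid J_s)$.

To describe $\mathsf{Learn}$, define for each level $h$ and $K,Y\subseteq J$
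$$N_h=\{e\in J:W_B(e\mid J)>h\},$$
$$I_h(K)=\{e\in J\setminus K:v_j(e\mid K)>h\text{ for some }j\in A\},$$
$$\phi_h(Y)=|N_h\cap I_h(J\setminus Y)|.$$
Thus $\phi_h(Y)$ counts the items of $Y$ that have two certificates. Group $B$ would pay $h$ for the item even if it held the rest of $J$, and some bidder in $A$ would pay $h$ for it even if she held all of $J\setminus Y$.

$\mathsf{Learn}$ chooses $Y_h\subseteq J$ to maximize $\phi_h(Y)-2\theta|Y|$. It then picks a uniformly random residue modulo $2L+1$, and calls a level $2^k$ *selected* if $k$ has that residue. It offers $J$ to $C$ at reserves
$$r_e=\max\{h\text{ selected}:e\in Y_h\},$$
where an empty maximum is zero. This is well defined because $Y_h=\emptyset$ for large $h$.

In all four auctions, the bidders who influence the reserves receive nothing and pay nothing. Hence $\mathcal A_L$ is universally truthful. We write $\mathsf{Rev}_a,\dots,\mathsf{Rev}_d$ for the four expected revenues.

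### 4.1 Collecting revenue from competition

We measure competition between the two halves of the participants by
$$\Phi(s,t)=\sum_{e\in E}\mathbb E\min\{W_A(e\mid J_s),W_{\bar A}(e\mid J_t)\},\qquad\Psi_1=\int_q^1\Phi(s,s)\,ds,\qquad\Psi_2=\Phi(q,1/8).$$

**Lemma 4.1.** $\mathsf{Rev}_a+\mathsf{Rev}_b+\mathsf{Rev}_c\ge(\Psi_1+\Psi_2)/(200L)$.

*Proof.* Let $\alpha_e=W_A(e\mid J_s)$ and $\beta_e=W_{\bar A}(e\mid J_t)$. Neither depends on $\xi_e$. By Lemma 2.2(2), $\mathsf{Quote}(s,t,\gamma)$ earns at least
$$t\sum_e\mathbb E\big[\gamma\alpha_e\mathbf 1\{\beta_e>\gamma\alpha_e\}\big].\tag{1}$$
The groups $A$ and $\bar A$ are exchangeable. For $s=t$ and $\gamma=1/2$, restricting to $\beta_e\ge\alpha_e$ shows that (1) is at least $s\Phi(s,s)/4$. Hence $\mathsf{Rev}_a\ge\Psi_1/(4\ln(1/q))$.

Now fix $s=q$ and $t=1/8$ in the definitions of $\alpha_e$ and $\beta_e$. Suppose $0<\alpha_e\le\beta_e/q$. The least $k\ge1$ with $2^{-k}\alpha_e<\beta_e$ is at most $8L+4$, and it satisfies $2^{-k}\alpha_e\ge\min\{\alpha_e,\beta_e\}/2$. Therefore
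$$\mathsf{Rev}_b\ge\frac1{16(8L+4)}\sum_e\mathbb E\big[\min\{\alpha_e,\beta_e\}\mathbf 1\{\alpha_e\le\beta_e/q\}\big].$$
Applying (1) to auction (c) and exchanging $A$ with $\bar A$ gives
$$\mathsf{Rev}_c\ge\sum_e\mathbb E\big[\beta_e\mathbf 1\{\alpha_e>\beta_e/q\}\big].$$
Both denominators are at most $200L$, so the three bounds sum to the claim. $\square$

### 4.2 Certificates for the equilibrium prices

Let $a=p/6$, $A_0=A\cap S_0$, and $B_0=B\cap S_0$. Each member of $S$ independently lands in $A_0$ with probability $3a$ and in $B_0$ with probability $a$.

Shrinkage frees many items, and the remaining owners might be content with those. The next lemma shows that they still need most of their own items unless competition is strong. Define the shortfall $\delta_e=(\rho_e-W_{B_0}(e\mid J))^+$, and let $X=\bigcup_{i\in B_0}X_i$.

**Lemma 4.2.** $\mathbb E\sum_{e\in X}\delta_e\le aR/2+\Psi_1/(2a)$.

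*Proof.* Let $G(K)$ be the gain to $B_0$ when the items in $K$ become free:
$$G(K)=\max_Z\big[W_{B_0}(Z)-\rho(Z\setminus K)\big]-\max_Z\big[W_{B_0}(Z)-\rho(Z)\big].$$
It is monotone with $G(\emptyset)=0$, and it is submodular by (G2). Moreover,
$$G(e\mid K)\le\min\{\rho_e,W_{B_0}(e\mid K)\}.\tag{2}$$
The first bound is immediate. For the second, choose a maximizer for $K+e$ that contains $K+e$, delete $e$ from it, and use (G1).

The bundle $X$ maximizes $W_{B_0}(Z)-\rho(Z)$, so $G(X)\ge\rho(X)$. By submodularity and (2),
$$\rho(X)\le G(X\cup J)\le G(J)+\sum_{e\in X}\min\{\rho_e,W_{B_0}(e\mid J)\}.$$
Thus $\sum_{e\in X}\delta_e\le G(J)$. Differentiating the polynomial $\mathbb E\,G(J_s)$ in $s$ gives $\sum_e\mathbb E\,G(e\mid J_s)$, so
$$\mathbb E\,G(J)\le\int_0^{1/8}\mu(s)\,ds,\qquad\text{where }\mu(s)=\sum_e\mathbb E\min\{\rho_e,W_{B_0}(e\mid J_s)\}.$$

To bound $\mu(s)$, let $k=\lfloor1/a\rfloor$. Form disjoint groups $B_1,\dots,B_k$ by placing each member of $S$ independently, with probability $a$ for each group. The numbers $x_i=W_{B_i}(e\mid J_s)$ satisfy
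$$\sum_i\min\{\rho_e,x_i\}\le\rho_e+\sum_{i<i'}\min\{x_i,x_{i'}\},$$
as one sees by pairing a largest $x_i$ with each of the others. Any two of the groups can be coupled to lie inside $A$ and $\bar A$ respectively. Summing over $e$ and using Lemma 2.2(1),
$$\mu(s)\le\frac Rk+\frac{k-1}2\Phi(s,s)\le2aR+\frac{\Phi(s,s)}{2a}.$$
Use this on $[q,1/8]$, and use $\mu(s)\le R$ on $[0,q]$. Since $q\le a/4$, the lemma follows. $\square$

Let $H_h=\{e\in J:\rho_e>h\}$. The mechanism does not know these sets, but they are candidates in its search.

**Lemma 4.3.** $\sum_hh\,\mathbb E\,\phi_h(H_h)\ge p^2R/576-\Psi_1/8$.

*Proof.* Suppose $e\in J$, $\rho_e>0$, $\mathrm{own}(e)\in B_0$, and $\mathrm{riv}(e)\in A_0$. Let $h<(\rho_e-\delta_e)/2$. Then $e\in N_h$ by Lemma 2.2(1), and $e\in I_h(J\setminus H_h)$ by Lemma 2.1. So $e$ contributes at least $(\rho_e-\delta_e)/2$ to $\sum_hh\,\phi_h(H_h)$.

The event $e\in J$ has probability $1/8$ and is independent of $(A_0,B_0,\delta_e)$. The owner and the rival land in the required groups with probability $3a^2$. Given $B_0$ and $J$, the rival lands in $A_0$ with probability at most $3a/(1-a)\le4a$. By Lemma 4.2,
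$$\sum_hh\,\mathbb E\,\phi_h(H_h)\ge\frac1{16}\Big(3a^2R-4a\,\mathbb E\sum_{e\in X}\delta_e\Big)\ge\frac{a^2R}{16}-\frac{\Psi_1}8.\qquad\square$$

### 4.3 Competition bounds overfitting

For $Y\subseteq J$, let
$$n_h(Y,Q)=|Y\cap D_Q(J,h\mathbf 1_Y)|.$$
This is the number of items of $Y$ that $Q$ buys when they cost $h$ and the rest of $J$ is free. We have
$$n_h(Y,B)\ge|Y\cap N_h|,\tag{3}$$
$$0\le n_h(Y,Q+i)-n_h(Y,Q)\le d,\tag{4}$$
$$n_h(Y',Q)\le n_h(Y,Q)+|Y'\setminus Y|.\tag{5}$$

The first two follow from parts 2 and 4 of Lemma 2.2. For (5), let $Z$ and $Z'$ be the demands at $h\mathbf 1_{Y\cap Y'}$ and $h\mathbf 1_{Y'}$. Part 3 gives $Z\setminus Y'\subseteq Z'$, and (G4) gives $|Z'|\le|Z|$. Hence
$$|Z'\cap Y'|\le|Z\cap Y'|\le n_h(Y\cap Y',Q)+|Y'\setminus Y|.$$
Finally, $n_h(Y\cap Y',Q)\le n_h(Y,Q)$ by part 3.

Because supply is limited, $n_h$ is not a sum over bidders. We compensate by making $C$ twice as dense as $B$.

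**Lemma 4.4.** *Let $F$ be a function on the subsets of a fixed finite set, with $0\le F(Q+i)-F(Q)\le d$. Let $B$ be a $1/3$-sample of the set and let $C$ be its complement. Then $\mathbb E\exp(\eta(F(B)-F(C)))\le1$.*

*Proof.* We first show that if positive functions $f,g$ satisfy $f(Q)g(Q')\le2^{|Q\setminus Q'|}$ for all $Q,Q'$, then $\mathbb Ef(B)\cdot\mathbb Eg(C)\le1$.

For a one-element set, the hypothesis says that $f_0g_0,f_0g_1,f_1g_1\le1$ and $x:=f_1g_0\le2$. These imply $f_0g_1\le\min\{1,1/x\}$, so
$$(2f_0+f_1)(g_0+2g_1)\le4+x+4\min\{1,1/x\}\le9,$$
which is the claim. For a larger set, fix whether the last element belongs to each argument and apply induction to the others. The conditional means of $f$ and $g$ then satisfy the one-element hypothesis, and the claim follows.

We have $F(Q)-F(Q')\le d|Q\setminus Q'|$ and $2\eta d\le\ln2$. So the claim applies to $f=\exp(2\eta F)$ and $g=\exp(-2\eta F)$. The Cauchy-Schwarz inequality finishes the proof. $\square$

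We now prove the uniform convergence bound. Its error term is the expected size of the set of contested items,
$$P_h=\{e\in J:W_A(e\mid J_q)>h\text{ and }W_{\bar A}(e\mid J)>h\}.$$

**Lemma 4.5.** *For every level $h$,*
$$\mathbb E\max_{Y\subseteq J}\big[\phi_h(Y)-n_h(Y,C)-\theta|Y|\big]\le\mathbb E|P_h|.$$

*Proof.* Condition throughout on $A$, $\bar A$, and $J$. Let $\bar N=\{e\in J:W_{\bar A}(e\mid J)>h\}$. This set is now fixed and contains $N_h$. For $K\subseteq J$ define
$$V(K)=\bar N\cap I_h(K),\qquad g(K)=n_h(V(K),B)-n_h(V(K),C).$$
Let $K_1$ be an $\eta^8$-sample of $J$ and let $K_2$ be an $\eta^4$-sample of $J$, independent of each other and of everything else. Put
$$\Xi=\mathbb E_{K_1,K_2}\exp\big(\eta\,g(K_1\cup K_2)\big).$$
The sets $V(K)$ do not depend on how $\bar A$ splits into $B$ and $C$. So (4) and Lemma 4.4 give $\mathbb E\,\Xi\le1$, and hence $\mathbb E\ln\Xi\le0$.

Fix the split and any $Y\subseteq J$, and let $K=(K_1\cup K_2)\setminus Y$. This has the law of $K_1\cup K_2$ conditioned on missing $Y$, an event of probability at least $\exp(-4\eta^4|Y|)$. By Jensen's inequality,
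$$\ln\Xi\ge-4\eta^4|Y|+\eta\,\mathbb E_K\,g(K).\tag{6}$$
Since $K\subseteq J\setminus Y$, submodularity gives $I_h(K)\supseteq I_h(J\setminus Y)$. By (3) and (5),
$$g(K)\ge\phi_h(Y)-n_h(Y,C)-|V(K)\setminus Y|.\tag{7}$$

It remains to bound the last term. Fix an optimal allocation of $K_1$ to $A$, and let $A^*$ be the bidders who receive an item of $Y$. Then $\mathbb E|A^*|\le\eta^8|Y|$, and $A^*$ is independent of $K_2$. Take $e\in V(K)\setminus Y$ and $j\in A$ with $v_j(e\mid K)>h$. Note that $e\notin K_1$.

*Case 1: $j\notin A^*$.* Her bundle lies in $K$, so adding $e$ to it shows that $W_A(e\mid K_1)>h$. Also $e\in\bar N$. Since $K_1$ has the law of $J_q$ given $J$, the expected number of such items is at most $\mathbb E|P_h|$.

*Case 2: $j\in A^*$.* Then $v_j(e\mid K_2\setminus Y)>0$. For a fixed $j$, consider all $e\in J\setminus Y$ with this property. The property is independent of the event $e\in K_2$, and at most $d$ items of $K_2\setminus Y$ have it. So their expected number is at most $d/\eta^4$.

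Combining the cases and using $d\eta\le1$,
$$\mathbb E_K|V(K)\setminus Y|\le\mathbb E|P_h|+\eta^3|Y|.$$
With (6) and (7), this shows that for every split and every $Y$,
$$\phi_h(Y)-n_h(Y,C)-5\eta^3|Y|\le\mathbb E|P_h|+\eta^{-1}\ln\Xi.$$
The right side does not depend on $Y$, and $5\eta^3\le\theta$. Maximize over $Y$ and take expectations. $\square$

### 4.4 Combining the price levels

**Lemma 4.6.** $\mathsf{Rev}_d\ge\frac1{2L+1}\sum_hh\,\mathbb E\big[n_h(Y_h,C)-\theta|Y_h|\big]$.

*Proof.* For a selected level $h$ we have $r\ge h\mathbf 1_{Y_h}$. Consider an item counted by $n_h(Y_h,C)$ that lies in no $Y_{h'}$ with $h'>h$ selected. Its reserve is exactly $h$, so it is sold by Lemma 2.2(3). The revenue is therefore at least
$$\sum_{h\text{ selected}}h\Big(n_h(Y_h,C)-\sum_{h'>h\text{ selected}}|Y_{h'}|\Big).$$
The selected levels below a selected $h'$ sum to $h'/(2^{2L+1}-1)\le\theta h'$. Exchange the two sums and average over the residue. $\square$

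**Theorem 4.7.** *Let $L\ge\log_2(100d/p)$ and let the participants be $T\supseteq S_0$. Then*
$$\mathbb E[\mathsf{Rev}_{\mathcal A_L}(T)]\ge\frac{p^2}{10^6L}R(S).$$

*Proof.* By Lemma 4.5 and the choice of $Y_h$,
$$\mathbb E\big[n_h(Y_h,C)-\theta|Y_h|\big]\ge\mathbb E\big[\phi_h(Y_h)-2\theta|Y_h|-|P_h|\big]\ge\mathbb E\big[\phi_h(H_h)-2\theta|H_h|-|P_h|\big].$$
We have $\sum_hh|H_h|\le2R$. The marginal values of $e$ do not depend on $\xi_e$, so $\sum_hh\,\mathbb E|P_h|\le\Psi_2/4$. Lemmas 4.3 and 4.6, together with $\theta\le p^2/10^4$, give
$$(2L+1)\mathsf{Rev}_d\ge\frac{p^2R}{576}-4\theta R-\frac{\Psi_1}8-\frac{\Psi_2}4\ge\frac{p^2R}{1000}-\Psi_1-\Psi_2.$$
By Lemma 4.1, $200L(\mathsf{Rev}_a+\mathsf{Rev}_b+\mathsf{Rev}_c+\mathsf{Rev}_d)\ge p^2R/1000$. Each auction is run with probability $1/4$. $\square$

Taking $L=\lceil\log_2(100d/p)\rceil$ proves the guarantee in Theorem 1.1.

### 4.5 Unknown distribution over submarkets

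Call a distribution over subsets of $S$ *$p$-reliable* if, in some order of the bidders, each participates with probability at least $p$ given the decisions of the earlier ones. Independent participation with unequal probabilities $p_i\ge p$ is an example.

**Corollary 4.8.** *There is one universally truthful mechanism, with no parameters, that for all $p$ and $d$ and every $p$-reliable distribution earns*
$$\Omega\left(\frac{p^2}{\Lambda\log^2\Lambda}\right)R(S),\qquad\text{where }\Lambda=\log_2(100d/p).$$

*Proof.* Generate the decisions in order from independent uniform variables, with a bidder participating when her variable is at most her conditional probability. The bidders whose variables are at most $p$ form a $p$-sample contained in the participants, so Theorem 4.7 applies. Run $\mathcal A_{2^k}$ with probability $1/(k(k+1))$ for $k\ge1$, and consider the term $k=\lceil\log_2\Lambda\rceil$. $\square$

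## 5 No auction can do better

We use the standard equal-revenue inequality.

**Lemma 5.1.** *Fix a mechanism, the items, and all bids but one. Let $\pi(x)$ be the remaining bidder's expected payment when her valuation is $xv$. For any finite set $\mathcal V$ of powers of two, $\sum_{x\in\mathcal V}\pi(x)/x\le2v(E)$.*

*Proof.* List $\mathcal V$ as $x_1<x_2<\cdots$. Let $y_k$ be the expected $v$-value of her bundle at $x_k$, let $\pi_k=\pi(x_k)$, and set $y_0=\pi_0=0$. Truthfulness and individual rationality give $y_k\ge y_{k-1}$ and $\pi_k-\pi_{k-1}\le x_k(y_k-y_{k-1})$. Hence
$$\sum_k\frac{\pi_k}{x_k}\le\sum_l(y_l-y_{l-1})\sum_{k\ge l}\frac{x_l}{x_k}\le2v(E).\qquad\square$$

**Theorem 5.2.** $\Gamma(p,d)\le4p^2/\lfloor\log_2(2d)\rfloor$.

*Proof.* Let $w=\lfloor\log_2(2d)\rfloor$. For $1\le\sigma\le t$ and $1\le\ell\le w$, take $d$ items and two bidders. The first is additive with value $x=2^{w\sigma+\ell}$ per item. The second wants any one item, at value $U=2^{w\sigma+w}\ge x$. If the lowest price were below $x$, the second bidder would have to receive an item that the first must also receive. So $R\ge dx$.

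Divide the revenue in each instance by $x$ and sum over the $tw$ instances. When both bidders participate, each $\sigma$ contributes at most $2d$ from the first bidder, by Lemma 5.1, and at most $\sum_\ell U/x\le2^w\le2d$ from the second. When only one participates, Lemma 5.1 bounds the total over all instances by $2d+2^{w+1}\le6d$. A guarantee $\gamma$ therefore satisfies $\gamma twd\le4p^2td+6d$. Let $t\to\infty$. $\square$

For unit demand we use stars so small that two top local bidders rarely participate together. The flexible bidder then reveals the local value only up to a window of about $\log(1/p)$ scales. The harder part is to stop the seller from charging the flexible bidder instead. We arrange that every star contains a cheaper star that she can claim as her own.

**Theorem 5.3.** $\Gamma(p,1)=O(p^2/\log(2/p))$.

*Proof.* By Theorem 5.2 we may assume $p\le1/4$. Randomly permuting the items and the list of bids preserves a mechanism's guarantee, so we assume the mechanism is symmetric in both.

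*The population.* Set
$$w=\lfloor\tfrac12\log_2(1/p)\rfloor,\qquad t=\lfloor1/p\rfloor,\qquad\lambda=w2^w,\qquad\lambda_\sigma=\lambda(1-p)^{-\sigma}.$$
Then $pt\ge1/2$, $p\lambda\le2/w$, and $(1-p)^t\ge1/4$. In particular, $\lambda\le\lambda_\sigma\le4\lambda$ for $1\le\sigma\le t$. Let $M\ge2^w$ be a large power of two, and let $\mathcal V=\{M^k2^\ell:1\le k\le t,\ 1\le\ell\le w\}$.

A *shape* consists of a depth $\sigma\in\{1,\dots,t\}$ and numbers $\ell_1,\dots,\ell_\sigma\in\{1,\dots,w\}$. Put $x_k=M^k2^{\ell_k}$. A *cluster* of this shape has a Poisson number of items with mean $\lambda_\sigma$. Each item has $\sigma$ local bidders, with values $x_1,\dots,x_\sigma$, and the last is its *top* bidder. One flexible bidder wants any one item of the cluster, at value $U_\sigma=M^\sigma2^w$. As in Theorem 5.2, every item of the cluster has equilibrium price at least $x_\sigma$.

The population has $n$ independent clusters on disjoint items. Each shape has probability $\kappa w^{-\sigma}/x_\sigma$, where $\kappa$ is a normalizing constant. We also add a Poisson number, with mean $N$, of *filler* items. Each has one local bidder for every value in $\mathcal V$. Then
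$$\mathbb E\,R(S)\ge n\kappa t\lambda,\tag{8}$$
and the filler bidders pay at most $N\max\mathcal V$ in expectation.

*What the fillers hide.* The *label* of an item is the set of values of its participating local bidders. The numbers of fillers with each label are independent Poisson variables whose means tend to infinity with $N$. A fixed shift changes their joint law by $o(1)$ in total variation.

It follows that items of one cluster that receive only local bids can be deleted from the market, at a cost of $o(1)$ in any remaining bidder's expected payment and winning probability. This uses symmetry, the bound $\max\mathcal V$ on payments, and dominated convergence over the number of deleted items. Here $o(1)$ refers to $N\to\infty$ and is uniform in $n$.

Fix one cluster and condition on all the others. The expected payment of its bidders is $\kappa$ times their *weighted payment*
$$\sum_{\sigma=1}^t\mathbb E[\text{payment}/x_\sigma],$$
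where the $\ell_k$ are now independent and uniform. We split this into four parts. To sum over participating top bidders, we use the Poisson identity: multiply by $p\lambda_\sigma$, and consider the participating top bidder of one extra item added to the cluster.

*Local bidders other than the top ones.* They pay at most $x_{\sigma-1}$ per item, and $x_{\sigma-1}/x_\sigma\le2^w/M$. They contribute at most $4t\lambda2^w/M$.

*Top bidders when the flexible bidder participates.* Another top bidder of the cluster participates with probability at most $4p\lambda\le8/w$. In that case we bound the payment by $x_\sigma$. Otherwise the items and the other bids are independent of $\ell_\sigma$, and Lemma 5.1 bounds the average of payment$/x_\sigma$ by $2/w$. The contribution is at most $40p^2t\lambda/w$.

*Top bidders when the flexible bidder is absent.* Delete the cluster's other items, at a cost of $o(1)$. The expected payment is then a function $\pi(x_\sigma,b)$, where $b$ is the set of other bids on the bidder's item. Given $\sigma$, the set $b$ is a $p$-sample of $\{x_1,\dots,x_{\sigma-1}\}$ and is independent of $\ell_\sigma$.

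Let $\nu$ be the law of a $p$-sample of $\{x_1,\dots,x_t\}$ with uniform $\ell_k$. Since $(1-p)^t\ge1/4$, the law of $b$ is at most $4\nu$ for every $\sigma$. By Lemma 5.1, the contribution is at most $o(1)$ plus
$$4p\lambda\cdot\frac4w\sum_b\nu(b)\sum_{x\in\mathcal V}\frac{\pi(x,b)}x\le\frac{32p\lambda}w\le\frac{64p^2t\lambda}w.$$

*The flexible bidder.* Given that she participates and the depth is $\sigma$, let $\pi_\sigma$ be her expected payment. Let $y_\sigma$ be her probability of receiving an item of the cluster. Individual rationality gives $\pi_1/U_1\le y_1$.

For $\sigma\ge2$, she could report value $U_{\sigma-1}$ for exactly those items of the cluster whose top bidder is absent. This report depends on the other bids, which is allowed because truthfulness holds for every list of other bids. The number of these items is Poisson with mean $(1-p)\lambda_\sigma=\lambda_{\sigma-1}$. With their labels, they are therefore distributed exactly as a cluster of depth $\sigma-1$. The cluster's remaining items now receive only local bids and can be deleted.

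The deviation thus wins with probability at least $y_{\sigma-1}-o(1)$ and costs at most $U_{\sigma-1}$. So
$$\pi_\sigma/U_\sigma\le y_\sigma-y_{\sigma-1}+1/M+o(1).$$
The sum over $\sigma$ telescopes. Since $U_\sigma/x_\sigma\le2^w=\lambda/w$, her contribution is at most
$$\frac{p\lambda}w\Big(1+\frac tM\Big)+o(1)\le\frac{2p^2t\lambda}w\Big(1+\frac tM\Big)+o(1).$$

Add the four parts and compare with (8). Letting $n\to\infty$, then $N\to\infty$, and then $M\to\infty$ gives $\Gamma(p,1)\le106p^2/w$. $\square$

We have $\Gamma(p,d)\le\Gamma(p,1)$ and $\log(2d/p)\le\log(2d)+\log(2/p)$. So Theorems 5.2 and 5.3 complete the proof of Theorem 1.1.

## 6 Conclusions and future research

A seller who knows nothing about her population can preserve a fraction of its competitive revenue that is independent of the size of the market. The best fraction is $\Theta(p^2/\log(2d/p))$. The analysis rests on a generalization bound whose error term can itself be collected as revenue.

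Three questions remain open. The first is whether the guarantee can be attained in polynomial time, since $\mathsf{Learn}$ searches over all sets of items. The second is whether the factor $\log d$ is necessary against VCG revenue. We proved it necessary only against $R(S)$, which can be larger when $d>1$. The third is whether the additional factor in Corollary 4.8 is a real cost of not knowing $p$ and $d$.
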